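# Augmented Superposition for Cold-Start Hawkes Processes: Tight Bounds for Maximum Likelihood on Acyclic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much maximum likelihood estimation of a multi-agent Hawkes process can gain from superposing the agents' sequences. Our model is stationary, with $C$ entities, a known compactly supported kernel, a bounded window, exogenous intensities of order $1/C$, and impact coefficients at most $1/(2C)$. Sequences are merged in equal-size groups chosen independently of the events, and each sequence is used $r$ times. Risk is the expected squared Frobenius error of the impact matrix, truncated at one. For acyclic networks, large $C$ and $1\le r\le C/\log^2C$, the number of agents needed to reach a small fixed worst-case risk $\epsilon$ is of exact order $C^3\log C/(\epsilon r)$. When $M\gtrsim C^2\log^4M$ agents are merged along the lines of an affine plane, the risk on acyclic networks is $O(C^2/M)$, which is minimax optimal among all estimators. For fixed $C$, this estimator is consistent exactly when the network is acyclic.

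## 1 Introduction

In a multi-agent Hawkes process, $M$ agents interact with $C$ entities. The agents share an impact matrix $A$, but each has its own exogenous intensities. Online shopping is the standard example. Its difficult case is the cold start, where the catalogue is large and each user makes only a few purchases.

Xu, Chen and Carin (2018) proposed merging the sequences of $K$ agents before maximizing the likelihood. The merged sequence is again a Hawkes process with matrix $A$, and fewer exogenous intensities remain to be fitted. Their analysis concerns *nonaugmented* superposition, which uses each sequence once. They argue that augmentation is harmful because it adds parameters. This leaves two questions. How accurate can the method be with the best choice of $K$? Can reusing sequences improve it?

We answer both for a stationary cold-start model, specified in Section 2, with groups of equal size that do not depend on the events. For acyclic networks and large $C$ we prove the following.

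- **Small groups fail completely.** If $M\ge C^2$ and $K$ is below a constant times $C\log C$, the estimate of $A$ is exactly zero with high probability. This includes the unmerged data.
- **Disjoint groups need order $C^3\log C$ agents.** Using each sequence $r\le C/\log^2C$ times divides this number by $r$. Both statements are tight up to constants.
- **Sufficient reuse is optimal.** Merging along the lines of an affine plane with $M\gtrsim C^2\log^4M$ points attains the minimax risk $C^2/M$.

The last construction has exactly as many parameters as the unmerged model, and their norm is larger. Yet it is rate-optimal where the unmerged estimate is zero. The number and size of the parameters therefore do not determine how well a superposition recovers $A$.

## 2 Learning Multi-Agent Hawkes Processes from Short Sequences

### 2.1 Cold-start model

Fix $T>0$, a constant $\kappa\ge1024$, and a kernel $g$ of bounded variation that is positive on $(0,1)$, zero elsewhere, and has integral one. Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $(g,T,\kappa)$.

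The agents generate independent stationary point processes $N^1,\dots,N^M$ with intensities
$$\lambda^m_c(t)=\mu^m_c+\sum_{d=1}^Ca_{cd}\,h^m_d(t),\qquad h^m_d(t)=\int g(t-s)\,dN^m_d(s).$$
We observe them on $[-1,T]$, and the events before time zero serve as initial history. With $U=[\mu_c^m]$, the parameter class is
$$\Theta=\Big\{(U,A):\ \tfrac1C\le\mu^m_c\le\tfrac\kappa C,\quad 0\le a_{cd}\le\tfrac1{2C}\Big\}.$$
Each agent has $O(1)$ events on average, and $\|A\|_F\le1/2$.

The network has an edge $d\to c$ when $a_{cd}>0$. Let $\Theta_0\subset\Theta$ consist of the parameters whose network has no directed cycle, loops included. Put
$$\Psi=(\mathrm{Id}-A)^{-1},\qquad \mathrm{cyc}(A)=\sum_{k\ge1}\operatorname{tr}A^k=\sum_{c,d}a_{cd}\Psi_{dc}.$$
Then $\mathrm{cyc}(A)=0$ exactly on $\Theta_0$.

### 2.2 Maximum likelihood after superposition

**Definition 2.1.** A *$(K,r)$-superposition* consists of $r$ partitions of the agents into groups of size $K$, chosen independently of the events. Each partition is called a round. The superposition is *linear* if groups from different rounds share at most one agent.

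There are $M'=rM/K$ groups. The case $r=1$ is nonaugmented superposition with equal groups. For group $j$, let $N^j$ and $h^j$ be the sums of $N^m$ and $h^m$ over its members. As in Xu, Chen and Carin (2018), each merged sequence is treated as an agent with its own exogenous intensities. The log-likelihood separates over the rows of $A$, and row $c$ contributes
$$F(u,a)=\sum_{j=1}^{M'}\Big[\int_0^T\log(u_j+a\cdot h^j)\,dN_c^j-\int_0^T(u_j+a\cdot h^j)\,dt\Big].\tag{1}$$
Row $c$ of $\widehat A$ is the $a$-part of any measurably chosen maximizer over $u\ge0$, $a\ge0$. There is no regularizer, and the estimator is not told that the network is acyclic.

### 2.3 Risk benchmark

We measure accuracy by
$$\mathcal R=\mathbb E\min\{1,\|\widehat A-A\|_F^2\}.$$
Xu, Chen and Carin bound the excess log-likelihood instead. That quantity refers to a different data distribution for each superposition. The matrix $A$ is common to all superpositions, and it is the only parameter used by their recommendation rule.

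**Proposition 2.2.** For $C\ge2$, every estimator based on the unmerged sequences has $\sup_{\Theta_0}\mathcal R\gtrsim\min\{1,C^2/M\}$, even if $U$ is known.

This is a routine application of Assouad's lemma, given in Section 6.2.

## 3 Assistance from Reuse

### 3.1 Limits on every superposition

Two obstructions restrict the group size. If a group is small, many entities never occur in it. The likelihood then prefers to explain all events by the free exogenous intensities.

**Theorem 3.1 (collapse).** There is a constant $\gamma_0>0$ with the following property. Let $M\ge C^2$ and $M^{-1/8}\le\gamma\le\gamma_0$. Suppose that $(U,A)\in\Theta_0$, that every row of $A$ has Euclidean norm at most $\gamma$, and that
$$4TK\max_{c,m}\mu^m_c\le\log(1/\gamma).$$
Then every $(K,r)$-superposition has $\mathbb P(\widehat A\ne0)\lesssim1/M$.

For large $C$ we may take $\gamma=C^{-1/4}$. The estimate then collapses on all of $\Theta_0$ whenever $K\le C\log C/(16\kappa T)$.

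If the groups are large, there are few of them, and the estimator fits impacts that do not exist.

**Theorem 3.2 (spurious impacts).** Let $C$ exceed a constant, $M\ge C^2$, $r\le K$ and $\kappa TK\ge32C\log M$. If $A=0$ and all $\mu^m_c=\kappa/C$, then every $(K,r)$-superposition has $\mathcal R\gtrsim\min\{1,C^2/M'\}$.

*Proof sketch.* Overlapping groups share timestamps, which can reveal the agent behind each event. We therefore analyze the maximizer directly rather than bound the information in the data. At zero, the off-diagonal scores have variance at least of order $M'+r^2$, whatever the overlaps. Moving along the positive scores gains more likelihood than any point near zero can.

Full proofs of both theorems are in Sections 6.3 and 6.4. Together they cover every $K$.

**Theorem 3.3.** If $C$ exceeds a constant, every $(K,r)$-superposition satisfies
$$\sup_{\Theta_0}\mathcal R\gtrsim\min\Big\{1,\ \frac{C^2}M+\frac{C^3\log M}{rM}\Big\}.$$

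*Proof.* By Proposition 2.2, we may assume $M\ge C^2$, and only the second summand needs proof.

Suppose $K\le C\log M/(32T)$. Take all $\mu_c^m=1/C$, and let $A$ be strictly triangular with entries $\alpha=\frac12\min\{1/C,M^{-1/4}\}$. Its rows have norm at most $\alpha\sqrt C\le M^{-1/8}$. Theorem 3.1 with $\gamma=M^{-1/8}$ gives
$$\mathcal R\gtrsim\|A\|_F^2\gtrsim\min\{1,C^2/\sqrt M\}.$$
This is of order one if $M\le C^4$. If $M>C^4$, it suffices because $C\log M\lesssim\sqrt M$.

Suppose instead $K>C\log M/(32T)$, so that $\kappa TK\ge32C\log M$. If $r\le K$, apply Theorem 3.2. If $r>K$, the second summand is $O(C^2/M)$. ∎

### 3.2 Superposition along lines

**Theorem 3.4.** There is a constant $L$ such that, if $M\ge2$, $K\ge LC\log M$ and $M\ge LKC\log^2M$, then every linear $(K,r)$-superposition satisfies
$$\mathcal R\lesssim\frac{C^2}M+\frac{C^2K}{rM}+\frac{C^2}{K^2}+\mathrm{cyc}(A)\qquad\text{for all }(U,A)\in\Theta.$$

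*Proof sketch.* After the exogenous intensity is fitted, a group's score depends on its agents mainly through pairs. One agent explains only $O(K^{-2})$ of the variance per coordinate, rather than $1/K$. Groups sharing one agent are therefore almost uncorrelated. The score is biased, but its leading bias is nonpositive and is supported on coefficients that would close a cycle. In an acyclic network those coefficients are zero, so the constraint $a\ge0$ absorbs the bias. Sections 6.5 and 6.6 give the full proof.

Linear superpositions are easy to construct.

> **Algorithm 1: Superposition along lines**
>
> **Input:** $M=Kq$ sequences, where $q\ge\max\{K,r\}$ is prime.
> 1. Label the agents by $\{0,\dots,K-1\}\times\mathbb F_q$.
> 2. For each slope $s\in\{0,\dots,r-1\}$ and each $b\in\mathbb F_q$, merge the agents $(x,sx+b)$, $0\le x<K$.
> 3. Maximize (1) for every row.

Each slope gives a partition, and lines of different slopes meet at most once. We call the case $K=r=q$ the *plane superposition*.

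**Corollary 3.5.**

(a) If $M=q^2\ge L^2C^2\log^4M$ with $q$ prime, the plane superposition has $\sup_{\Theta_0}\mathcal R\lesssim C^2/M$.

(b) Let $M^*(\epsilon,r)$ be the least $M$ for which some $(K,r)$-superposition has $\sup_{\Theta_0}\mathcal R\le\epsilon$. If $\epsilon$ is below a constant, $C\ge C_0(\epsilon)$ and $1\le r\le C/\log^2C$, then
$$M^*(\epsilon,r)\asymp\frac{C^3\log C}{\epsilon\, r}.$$

*Proof.* Part (a) is Theorem 3.4 with $K=r=\sqrt M$.

In (b), Theorem 3.3 first forces $M\ge C^2$ and then gives the lower bound. For the upper bound, take $K=\lceil4LC\log C\rceil$ and a prime $q\in[x,2x]$, where $x=L'C^2/(\epsilon r)$ and $L'$ is a large constant. For large $C$ we have $M=Kq\le C^4$ and $q\ge L'C\log^2C$. Algorithm 1 and Theorem 3.4 thus apply, and $\mathcal R\lesssim\epsilon/L'+1/\log^2C$. ∎

### 3.3 The cost and limits of reuse

The objective contains each event $r$ times. Our gains are statistical, and we make no claim about running time.

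Acyclicity cannot be dropped from Corollary 3.5(a).

**Theorem 3.6.** Fix $C$ and $A$, and let $q\to\infty$ through the primes, with any exogenous intensities such that $(U,A)\in\Theta$. Under the plane superposition, $\widehat A\to A$ in probability if and only if the network is acyclic.

The proof is in Section 6.7.

Theorem 3.3 concerns unregularized maximum likelihood under Definition 2.1. It does not cover groups selected from the observed counts, as in the diversity-driven algorithm of Xu, Chen and Carin. It also does not cover their augmentation experiment, which mixes groups of sizes one and two.

## 4 Related Work

### 4.1 Learning Hawkes processes

Bacry et al. (2020) prove oracle inequalities for sparse and low-rank networks. Linkerhägner et al. (2026) find the observation time needed to recover sparse, weakly coupled networks. Davis and Kresin (2026) study optimal estimating equations under compact memory. These works concern a growing window, without a new baseline vector for each short sequence. Salehi et al. (2019) treat short sequences by variational inference.

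Bias from many nuisance parameters goes back to Neyman and Scott (1948). The feedback bias in Lemma 6.1 is the point-process form of the one found by Nickell (1981). Fuchs-Kreiss, Mammen and Polonik (2025) correct bias caused by local parameters in a Hawkes network observed over a long window.

### 4.2 Superposed processes and overlapping groups

The closest works are Xu, Luo, Chen and Carin (2018), for least squares, and Xu, Chen and Carin (2018), for maximum likelihood. Superposition-assisted estimation and the notion of nonaugmented superposition are theirs. Both papers compare upper bounds on excess risk, and neither proves a lower bound or a gain from reuse.

Reducing variance through subsets with small intersections is an idea from incomplete U-statistics (Blom, 1976; Lee, 1982; Miglioli and Awan, 2025). Here the subset size and the dimension grow, and each summand is defined implicitly by a likelihood equation. The near-degeneracy of that summand is the main estimate we need to prove.

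## 5 Conclusions

In the acyclic cold-start model, maximum likelihood needs groups of order at least $C\log C$. If the groups are disjoint, equal in size and independent of the events, this raises the required number of agents to order $C^3\log C$. Reuse removes the loss in proportion to $r$ for $r\le C/\log^2C$. The plane superposition reaches the minimax rate once $M\gtrsim C^2\log^4M$, and it is consistent only on acyclic networks.

## 6 Supplementary Material

### 6.1 Notation and moment bounds

Write $n=K/C$, $\ell=\log M$ and $\tilde X=X-\mathbb EX$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_k$ is the $L^k(\mathbb P)$ norm. Integrals in $t$ run over $[0,T]$ unless stated otherwise. For a fixed row $c$, put
$$I=N_c[0,T],\qquad Y_d=N_d[-1,T],\qquad Y=\sum_dY_d.$$
Superscripts $m$ and $j$ refer to agents and groups. Define
$$G(t,s)=g(t-s)-\frac1T\int_0^Tg(t'-s)\,dt'.$$
This kernel is bounded, integrates to zero in each variable, and has $\iint G^2>0$.

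We use the Poisson cluster representation of Hawkes and Oakes (1974). By thinning, each agent's process can be embedded in the process with all $\mu_c=\kappa/C$ and all $a_{cd}=1/(2C)$. That process is a univariate Hawkes process with baseline $\kappa$ and branching ratio $1/2$, carrying independent uniform entity labels. So $Y^m$ has a bounded exponential moment, and for $c\ne d$ and fixed $k$,
$$\mathbb E\,Y_c^m(1+Y^m)^k\lesssim\frac1C,\qquad \mathbb E\,Y_c^mY_d^m(1+Y^m)^k+\mathbb E\,Y_c^m(Y_c^m-1)\lesssim\frac1{C^2}.\tag{2}$$

Let $N$ be a sum of at most $K$ agents, and let $X=\sum_d\int f_d\,dN_d$ with $f$ deterministic. The $k$th cumulant of $X$ is the integral of $(\sum_{e\in\Gamma}f(e))^k$ against the intensity measure of the clusters $\Gamma$. Bound this power by $|\Gamma|^{k-1}\sum_e|f(e)|^k$ and pass to the dominating process, whose cluster size has an exponential moment. This gives
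$$|\mathrm{cum}_kX|\le k!\,O(1)^k\,n\sum_d\int|f_d|^k.\tag{3}$$
In particular:

- $\operatorname{Var}(v\cdot h(t))\lesssim n\|v\|^2$, and $\mathbb EY_d^k\lesssim n+n^k$ for fixed $k$.
- If $n\ge1$, then $\|v\cdot\tilde h(t)\|_4\lesssim\sqrt n\|v\|$ and $\|\tilde I\|_4\lesssim\sqrt n$.
- If $X$ is $h_d(t)$ or the type-$d$ count of a subinterval of $[-1,T]$, Bernstein's bound holds: $\mathbb P(|\tilde X|>x)\le2e^{-\Omega(\min\{x^2/n,x\})}$.

Let $dZ=dN-\lambda\,dt$ be the martingale increments. Iterating $d\tilde N=dZ+A\tilde h\,dt$ gives the standard representation
$$\tilde h(t)=\int\psi(t-s)\,dZ(s),\qquad\psi=\sum_{k\ge0}A^kg^{*(k+1)}\ge0,\qquad\int_0^\infty\psi=\Psi.\tag{4}$$
Likewise $\tilde X=\int((\mathrm{Id}-B)^{-1}f)\cdot dZ$, where $(Bf)(s)=A^\top\int_{\mathbb R}g(t-s)f(t)\,dt$ has norm at most $1/2$ on $L^2$. For a group of $K$ agents, all mean intensities are at least $n$, so
$$\operatorname{Var}X\ge\tfrac49\,n\sum_d\int f_d^2.\tag{5}$$

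### 6.2 Proof of Proposition 2.2

Set all $\mu_c^m=1/C$, and split the entities as evenly as possible into sources and targets. Let each source-to-target coefficient range over $\{0,\alpha\}$, and set the others to zero. Here $\alpha$ is a small constant times $\min\{1/C,M^{-1/2}\}$.

Reveal the sources on $[-2,T]$. Their law does not depend on $A$, and given them the targets are Poisson on $[-1,T]$. Changing one coefficient therefore gives Kullback–Leibler divergence at most
$$M(T+1)\,C\alpha^2\,\mathbb E\,h_d^m(0)^2\lesssim M\alpha^2.$$
This is at most one for a small enough constant. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives worst-case squared error $\gtrsim C^2\alpha^2$. Truncating the loss does not matter, since projecting the estimate onto $[0,\alpha]^{C\times C}$ does not increase its loss and leaves it below one. ∎

### 6.3 Proof of Theorem 3.1

Fix row $c$. At $a=0$, (1) is maximized by $u_j=I^j/T$. The derivative in $a_d$ at that point is $\sum_jS_d^j$, where
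$$S_d^j=\mathbf 1\{I^j\ge1\}\frac T{I^j}\int h_d^j\,dN_c^j-\int h_d^j\,dt.$$
By concavity, if this derivative is negative for every $d$, then every maximizer has $a=0$.

*Mean.* Drop $j$. Let $\mathcal F$ be generated by the entities other than $c$ and its descendants. By acyclicity, given $\mathcal F$ the process $N_c$ is Poisson with intensity $\lambda=\lambda_c$. Moreover, $\mathbb E[h_d(t)\mid\mathcal F,N_c]$ is an $\mathcal F$-measurable term plus $\int\psi_{dc}(t-s)\,dN_c(s)$. Put
$$\Lambda=\int\lambda\,dt,\quad h^\flat=\mathbb E[h_d\mid\mathcal F],\quad H=\int h^\flat dt,\quad\vartheta=\mathbb E\Big[\frac1{I+1}\Big|\mathcal F\Big]=\frac{1-e^{-\Lambda}}\Lambda\le1.$$
Mecke's formula (Last and Penrose, 2017, Theorem 4.1) states that a Poisson process satisfies $\mathbb E\int f(t,N)\,dN(t)=\int\mathbb Ef(t,N+\delta_t)\lambda(t)\,dt$. Adding a point cannot increase $1/(I+1)$, so the formula gives $\mathbb E[h_d(t)/(I+1)\mid\mathcal F]\le\vartheta h^\flat(t)$. A second application, using $\psi(0)=0$, gives
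$$\mathbb E[S_d\mid\mathcal F]\le T\vartheta\int\lambda h^\flat dt-H=-e^{-\Lambda}H+T\vartheta\int(\lambda-\Lambda/T)\,\tilde h^\flat\,dt.$$

By (3), $\operatorname{Var}\lambda(t)\lesssim n\gamma^2$ and $\operatorname{Var}h^\flat(t)\lesssim n$. So the last term has mean $O(n\gamma)$, and $|\operatorname{Cov}(\Lambda,H)|\lesssim n\gamma$. Also $\mathbb EH\ge nT$ and $\mathbb E\Lambda\le2TK\max\mu_c^m\le\frac12\log(1/\gamma)$. Jensen's inequality with weight $H$ yields
$$\mathbb E[e^{-\Lambda}H]\ge\mathbb EH\,\exp\Big(-\mathbb E\Lambda-\frac{\operatorname{Cov}(\Lambda,H)}{\mathbb EH}\Big)\gtrsim n\sqrt\gamma.$$
For small $\gamma_0$ it follows that $-\mathbb ES_d^j\gtrsim n\sqrt\gamma\ge nM^{-1/16}$. Hence
$$-\mathbb E\sum_jS_d^j\gtrsim r(M/C)M^{-1/16}.$$

*Fluctuations.* We have $|S_d^j|\lesssim Y_d^j$ and $n\lesssim\ell$. Rosenthal's inequality within each round and Minkowski's inequality across rounds give
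$$\Big\|\sum_j\tilde S_d^j\Big\|_{16}\lesssim r\Big[\big(\tfrac MC(1+n)\big)^{1/2}+\big(\tfrac MC(1+n^{15})\big)^{1/16}\Big]\lesssim r\ell\sqrt{M/C}.$$
Since $M\ge C^2$, the ratio of this norm to the absolute mean is $\lesssim\ell M^{-3/16}\lesssim M^{-1/8}$. The derivative is thus nonnegative with probability $O(M^{-2})$. A union bound over the $C^2\le M$ pairs $(c,d)$ finishes the proof. ∎

### 6.4 Proof of Theorem 3.2

All the $N_d^m$ are now independent Poisson processes. Fix row $c$. Let $\mathcal E_1$ be the event that every $I^j$ lies in $[\kappa nT/2,2\kappa nT]$. Let $\mathcal E_2$ be the event that every $Y_d^j\le2\kappa n(T+1)$. Since $\kappa nT\ge32\ell$ and $M'\le M$, Chernoff bounds show that both hold with probability $1-O(M^{-2})$.

Let $\mathcal C$ be generated by the type-$c$ events. On $\mathcal E_1$, the derivative of $F$ in $a_d$ at $(u^\circ,0)$, where $u^\circ_j=I^j/T$, is
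$$S_d=\sum_m\int f_m\,dN_d^m,\qquad f_m(s)=\sum_{j\ni m}\frac T{I^j}\int G(t,s)\,dN_c^j(t).$$
Off $\mathcal E_1$ we use the same definition and omit groups with $I^j=0$. Always $\int f_m\,ds=0$ and $|f_m|\lesssim r$. Given $\mathcal C$, the $S_d$ with $d\ne c$ are independent, identically distributed and centered, with variance
$$V=\frac\kappa C\sum_m\int f_m^2\,ds.$$

*Step 1: the variance is large.* Condition on the counts $I^m$, on $\mathcal E_1$. There are $\asymp M/C$ type-$c$ events $i$ in $[0,T]$, with independent uniform times $t_i$. Let $W_{mi}$ count the groups containing both agent $m$ and the agent of event $i$. Then $f_m=\sum_iw_{mi}G(t_i,\cdot)$ with fixed weights $w_{mi}\asymp W_{mi}/n$.

The $W_{mi}$ are nonnegative integers with $\sum_mW_{mi}=rK$. Thus $\sum_mW_{mi}^2\ge\max\{rK,r^2K^2/M\}$, and
$$\mathbb E[V\mid\text{counts}]\asymp\frac1{Cn^2}\sum_{i,m}W_{mi}^2\gtrsim M'+r^2.$$
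Now $V$ is the squared norm of a sum of independent centered Hilbert-space vectors, one for each $i$. The squared norm of each vector is at most a constant times its mean. The conditional second moment of $V$ is therefore at most a constant times its squared conditional mean. By the Paley–Zygmund inequality, with probability $\gtrsim1$ the event $\mathcal E_1$ holds and
$$V\gtrsim M'+r^2.\tag{6}$$

*Step 2: the diagonal score.* If $I^j\ge1$, group $j$ contributes
$$S_c^j=\frac T{I^j}\int\tilde h_c^j\,d\tilde N_c^j-\frac{\tilde I^j}{I^j}\int\tilde h_c^j\,dt.$$
Its second moment is $O(1)$. To see this, use the martingale isometry and (3) when $I^j\ge\kappa nT/2$, and $|S_c^j|\lesssim Y_c^j$ otherwise.

Put $\bar g=T^{-2}\iint_{[0,T]^2}g(t-s)>0$. Given $I^j\ge1$ the event times are uniform, so $S_c^j$ has conditional mean $T(I^j-1)\bar g-TI^j\bar g=-T\bar g$. Hence $-\mathbb ES_c\gtrsim M'$. Independence within rounds gives $\operatorname{Var}S_c\lesssim rM'$. The inequality $x_+\le(x+z)^2/(4z)$ with $z=-\mathbb ES_c$ shows that $\mathbb E(S_c)_+\lesssim r$.

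By Markov's inequality, there is a $\mathcal C$-measurable event $\mathcal A\subset\mathcal E_1$ of probability $\gtrsim1$ on which (6) holds and $(S_c)_+\lesssim r$.

*Step 3: the other scores.* Condition on $\mathcal C$, on $\mathcal A$. For $d\ne c$, the fourth cumulant of $S_d$ is $\lesssim r^2V\lesssim V^2$. Hölder's inequality gives $\mathbb E(S_d)_+=\frac12\mathbb E|S_d|\gtrsim\sqrt V$. For large $C$, Chebyshev's and Markov's inequalities show that, with conditional probability at least $3/4$,
$$\sum_{d\ne c}(S_d)_+\gtrsim C\sqrt V,\qquad\|S_+\|\lesssim\sqrt{CV}.\tag{7}$$

Put $\chi_d=\mathbf 1\{S_d>0\}$ for $d\ne c$, $\chi_c=0$, and $x_d^j(t)=\int G(t,s)\,dN_d^j(s)$. By conditional independence over $d$, for any one $d\ne c$,
$$\mathbb E(\chi\cdot x^j(t))^2\lesssim Cn+C^2\big(\mathbb E\chi_dx_d^j(t)\big)^2.$$
For any times $t_j$, the variables $x_d^j(t_j)$ in one round are independent and centered, with variance $O(n)$. Bessel's inequality gives $\sum_j(\mathbb E\chi_dx_d^j(t_j))^2\lesssim n$ in each round. Take $t_j$ to be the type-$c$ event time of group $j$ that maximizes the summand. With conditional probability at least $3/4$, Markov's inequality then gives
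$$n^{-2}\sum_j\int(\chi\cdot x^j)^2\,dN_c^j\lesssim CM'+C^2r.\tag{8}$$

*Step 4: comparison.* With probability $\gtrsim1$, the events $\mathcal A$, $\mathcal E_2$, (7) and (8) all hold. Let $\beta=\beta_*\min\{1/C,M'^{-1/2}\}$ for a small constant $\beta_*$, and take
$$a=\beta\chi,\qquad u_j=\frac1T\Big(I^j-\int a\cdot h^j\,dt\Big).$$
Then $0\le a\cdot h^j\le I^j/(2T)$, so this point is feasible. Its intensity is $I^j/T+a\cdot x^j$, with $|a\cdot x^j|\le I^j/(2T)$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$F(u,a)-F(u^\circ,0)\ge\beta\sum_{d\ne c}(S_d)_+-O\big(\beta^2(CM'+C^2r)\big)\gtrsim\beta C\sqrt V.$$
The last step uses $\beta(M'+Cr)\le\beta_*(\sqrt{M'}+r)\lesssim\beta_*\sqrt V$.

By concavity, the maximizer gains at most $S\cdot\hat a\le\|S_+\|\|\hat a\|$ over $(u^\circ,0)$. So (7) gives $\|\hat a\|^2\gtrsim C\beta^2$.

Let $\phi$ be the fraction of rows for which this holds, so that $\mathbb E\phi\gtrsim1$. Since $C^2\beta^2\le1$, the truncated loss is $\gtrsim C^2\beta^2\phi$. Taking expectations proves the theorem. ∎

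### 6.5 The score of one group

Assume the hypotheses of Theorem 3.4, with $L$ large. Fix row $c$, with true value $a$. For a sum of $K$ or $K-1$ agents, write $y=a\cdot h$, $\bar\lambda=\mathbb E\lambda_c\asymp n$, and $dN$ for $dN_c$.

Let $u^\circ\ge0$ maximize $\int\log(u+y)\,dN-uT$, and put $p=u^\circ+y$. Define a signed measure on $[0,T]$ by
$$\omega=\frac{dN}p-dt\quad\text{if }u^\circ>0,\qquad\omega=0\quad\text{otherwise}.$$
It has total mass zero and total variation at most $2T$. Set $S=\int h\,d\omega=\int\tilde h\,d\omega$. When $u^\circ>0$, this is the group's gradient in $a$ at $(u^\circ,a)$.

**Lemma 6.1.** Let $b_d=T^{-1}\int_0^T\int_0^t\psi_{dc}(s)\,ds\,dt\in[0,\Psi_{dc}]$. For every group $j$:

1. $\mathbb E\|S^j\|^2\lesssim C$.
2. $\mathbb ES_d^j=-\theta_d^jb_d+O(1/K)$ for some numbers $\theta_d^j\asymp1$.
3. $\mathbb E\|\mathbb E[S^j\mid N^m]-\mathbb ES^j\|^2\lesssim C/K^2$ for each $m\in j$.

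*Proof. Step 1: regular groups.* Call a sum of agents *regular* if $|\tilde N_d[-1,s]|\le\varepsilon n$ for all $d$ and all $s\in[-1,T]$, where $\varepsilon$ is a small constant. Apply Bernstein's bound on a fixed finite grid and use monotonicity of the counts. Since $n\ge L\ell$, regularity fails with probability at most $M^{-100}$. The event $Y^m>\varepsilon n$ obeys the same bound.

For a regular sum, bounded variation of $g$ gives $|\tilde h_d(t)|\lesssim\varepsilon n$. Thus $I/T>\sup y$, which implies $u^\circ>0$. Integrating $p=u^\circ+y$ against the probability measure $dN/(Tp)$ gives
$$p(t)=\frac IT+\tilde y(t)-e,\qquad e=\frac1T\int\tilde y\,\frac{dN}p.\tag{9}$$
In particular $p\asymp n$.

Below, expectations of expressions containing $p$ or $1/I$ are restricted to the regular event. The other random variables that occur, including integrals against $\omega$, have $L^2$ norm $O(M^{10})$. Inserting or removing the restriction changes their means by $O(M^{-40})$, which our error terms absorb. Since $\lambda_c\lesssim n$ on the regular event, every predictable $\varphi\ge0$ satisfies
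$$\mathbb E\Big[\mathbf 1_{\rm regular}\int\varphi\,dN\Big]\lesssim n\int\mathbb E\varphi\,dt.\tag{10}$$

*Step 2: estimates for the fitted intensity.* Write $p-\bar\lambda=\tilde y+\delta$, where $\delta=\tilde I/T-e$. Since $\|a\|\le C^{-1/2}$, the bounds (3) and (10) and Jensen's inequality give
$$\|\tilde y(t)\|_4+\|e\|_4\lesssim\sqrt{n/C},\qquad\|\delta\|_4\lesssim\sqrt n.$$
Put $w=\bar\lambda/p$, so that $|w-1|\lesssim(|\tilde y|+|\delta|)/n$. For $i=0,1,2$ define
$$\rho_i=\frac{w^i\,dN}{\bar\lambda}-dt=\frac{dZ_c+\tilde y\,dt+(w^i-1)\,dN}{\bar\lambda}.$$
Then $\rho_1=\omega$. For predictable $\varphi$,
$$\Big\|\int\varphi\,d\rho_i\Big\|_2\lesssim n^{-1/2}\sup_t\|\varphi(t)\|_4.\tag{11}$$
Indeed, the first two parts are handled by the martingale isometry and Cauchy–Schwarz. The square of the third is $\lesssim n^{-3}\int\varphi^2(\tilde y^2+\delta^2)\,dN$, to which we apply Cauchy–Schwarz and (10). Taking $\varphi=\tilde h_d$ and $i=1$ proves assertion 1.

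We next show that, for deterministic $f$ with $|f|\le1$,
$$|\mathbb Ew(t)-1|+\Big|\mathbb E\int f\,d\rho_2\Big|\lesssim\frac1n,\qquad\Big|\mathbb E\int f\,d\omega\Big|\lesssim\frac1{n\sqrt C}.\tag{12}$$
Since $Te=\int\tilde y\,dt+\int\tilde y\,d\omega$, (11) gives $\mathbb E\delta=O(1)$. The expansion
$$w^i=1-i(\tilde y+\delta)/\bar\lambda+O\big((\tilde y^2+\delta^2)/n^2\big)$$
proves the bound for $w$. It also gives
$$\int f\,d\rho_2=\int f\,d\rho_0-\frac2{\bar\lambda}\int f(\tilde y+\delta)(dt+d\rho_0)+O\Big(n^{-3}\int(\tilde y^2+\delta^2)\,dN\Big).$$
The first term is centered, and the others have mean $O(1/n)$ by (10) and (11).

For the last bound in (12) we may assume $\int f\,dt=0$. Integrating (9) against $f\,dN/p$ gives
$$\int f\,d\omega=\frac TI\Big[\int f\,dN-\int f\tilde y\,dt-\int f\tilde y\,d\omega+e\int f\,d\omega\Big].$$
The last two terms contribute $O(1/(n\sqrt C))$ by (11). So does the second, because it is centered and $\|T/I-1/\bar\lambda\|_2\lesssim n^{-3/2}$.

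For the first term, let $J_m=I-I^m$. The variable $\int f\,dN^m$ is centered and independent of $J_m$. We may therefore subtract $\int f\,dN^m/(J_m+1)$ from each agent's contribution. By (2),
$$\Big|\mathbb E\frac{\int f\,dN}I\Big|\lesssim\sum_m\mathbb E[I^m(I^m-1)]\,\mathbb E(J_m+1)^{-2}\lesssim\frac K{C^2n^2}=\frac1{nC},$$
where $0/0=0$. This proves (12).

*Step 3: adding one agent.* Now let the unmarked symbols refer to group $j$ without agent $m$, and let $p^+,\omega^+$ refer to the full group. Condition on agent $m$, with $Y^m\le\varepsilon n$, and write $\mathbb E_m$ for the conditional expectation. Norms in this step are also conditional. Put $\sigma=Y_c^m+Y^m/C$, so that $I^m+\sup y^m\lesssim\sigma$.

When the sum of the other agents is regular, the argument of Step 1 also gives $p^+\asymp n$. Write $p^+-p=y^m+\beta$, with $\beta$ constant in time. Then
$$\omega^+-\omega=\frac{dN^m}{p^+}-\frac{(y^m+\beta)\,dN}{p\,p^+}.$$
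This measure has mass zero, so $|\beta|\lesssim\sigma$ and its total variation is $O(\sigma/n)$. Define
$$\beta_0=\frac1T\Big(I^m-\int y^m\,dt\Big),\qquad\xi=dN^m-(y^m+\beta_0)\,dt=dZ_c^m-\frac{Z_c^m[0,T]}T\,dt.$$
Replacing $p^+$ by $p$ in the denominators gives
$$\bar\lambda(\omega^+-\omega)=\xi+\zeta-(\beta-\beta_0)(dt+\rho_2),\tag{13}$$
where
$$\zeta=(w-1)\,dN^m-(y^m+\beta_0)\rho_2+\eta,\qquad|\eta|\lesssim\frac\sigma n\Big(dN^m+\frac\sigma n\,dN\Big).$$

Let $\tau=\sigma(1+\sigma)$. Let $f$ be determined by agent $m$, with $|f|\le1$. By (11) and (12), $\int f\,d\zeta$ has $L^2$ norm $O(\tau/\sqrt n)$ and mean $O(\tau/n)$. Taking total masses in (13) gives
$$(\beta-\beta_0)(T+\rho_2[0,T])=\zeta[0,T].$$
The second factor is $\asymp1$, so $\|\beta-\beta_0\|_2\lesssim\tau/\sqrt n$. The same identity and (11) then give $|\mathbb E_m(\beta-\beta_0)|\lesssim\tau/n$. Consequently
$$\mathbb E_m\int f\,d(\omega^+-\omega)=\frac1{\bar\lambda}\int f\,d\xi+O(\tau/n^2).\tag{14}$$

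Next integrate $\varphi=v\cdot\tilde h$ against (13), for a unit vector $v$. We have $\mathbb E_m\int\varphi\,d\xi=0$ and $\|\varphi(t)\|_4\lesssim\sqrt n$. By (10), (11) and Cauchy–Schwarz, every other term has $L^1$ norm $O(\tau)$. Taking the supremum over $v$ yields
$$\Big\|\mathbb E_m\int\tilde h\,d(\omega^+-\omega)\Big\|\lesssim\tau/n.\tag{15}$$

*Step 4: the mean.* For each $m$, the leave-one-out measure $\omega$ is independent of $h^m$ and has mass zero. Since $\mathbb Eh^m(t)$ is constant in time,
$$\mathbb ES_d^j=\sum_{m\in j}\mathbb E\int h_d^m\,d(\omega^+-\omega).$$
Apply (14), using $\sup h_d^m\lesssim Y_d^m$. By (2), the total error is
$$\lesssim n^{-2}\sum_{m\in j}\mathbb E[Y_d^m\tau]\lesssim\frac1K+\frac{\mathbf 1\{d=c\}}n.$$
Predictability of $h^m$, representation (4) and the martingale isometry give
$$\mathbb E\int h_d^m\,d\xi=-\frac1T\int\mathbb E\big[\tilde h_d^m(t)\,Z_c^m[0,T]\big]\,dt=-(\mathbb E\lambda_c^m)\,b_d.$$
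Each ratio $\mathbb E\lambda_c^m/\bar\lambda$ is $\asymp1/K$. Since $b_c\gtrsim1$, the diagonal error $O(1/n)$ can be absorbed into $\theta_c^j$. This proves assertion 2.

*Step 5: the influence of one agent.* We have
$$S^j-S=\int h^m\,d\omega+\int h^m\,d(\omega^+-\omega)+\int\tilde h\,d(\omega^+-\omega).$$
Use (12) for the first term, the total variation bound for the second, and (15) for the third. This gives
$$\|\mathbb E_mS^j-\mathbb ES\|\lesssim\frac1n\Big(\frac{Y^m}{\sqrt C}+Y^m\sigma+\tau\Big).$$
By (2), the right side has second moment $O(1/(Cn^2))=O(C/K^2)$. Centering at the mean cannot increase a second moment, so assertion 3 follows. ∎

### 6.6 Proof of Theorem 3.4

*The average score.* Fix row $c$. Put $\bar S=M'^{-1}\sum_jS^j$ and $\bar b_d=M'^{-1}\sum_j\theta_d^jb_d$, so that $0\le\bar b_d\lesssim\Psi_{dc}$.

Disjoint groups are independent. Groups sharing only agent $m$ are conditionally independent given $N^m$, so by Lemma 6.1(3) their cross-covariance has trace $O(C/K^2)$. There are at most $Mr^2$ ordered pairs of this kind. With the other two assertions of the lemma, we obtain
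$$\mathbb E\|\bar S+\bar b\|^2\lesssim\frac C{M'}+\frac CM+\frac C{K^2}.\tag{16}$$

*Curvature.* For each group define a positive semidefinite matrix by
$$v^\top Q^jv=n^{-2}\min_z\int(z+v\cdot h^j)^2\,dN_c^j.$$
Drop $j$, take a unit vector $v$, and let $\varphi=v\cdot\tilde h$. Then
$$\frac{n^2}{\bar\lambda}\,v^\top Qv=\int\varphi^2(dt+d\rho_0)-\frac{\big(\int\varphi\,(dt+d\rho_0)\big)^2}{T+\rho_0[0,T]}.$$
Here $\mathbb E\int\varphi^2d\rho_0=\bar\lambda^{-1}\mathbb E\int\varphi^2\tilde y\,dt=O(\sqrt n)$. By (11), deleting $\rho_0$ from the last term also changes its mean by $O(\sqrt n)$. The right side therefore has mean
$$\int\operatorname{Var}\Big(\sum_dv_d\int G(t,s)\,dN_d(s)\Big)dt+O(\sqrt n),$$
which is $\gtrsim n$ by (5). Hence $\lambda_{\min}(\mathbb EQ^j)\gtrsim1$.

By (10) and Bernstein's bound, outside probability $O(M^{-100})$ the group is regular and $|\tilde h_d(t)|\lesssim\sqrt{n\ell}$ for all $d$ at all its type-$c$ event times. On that event $\operatorname{tr}Q^j\lesssim C\ell$. Setting $Q^j$ to zero off that event changes its mean negligibly.

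We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Suppose independent positive semidefinite $C\times C$ matrices have norm at most $R$, and their expected sum has least eigenvalue $\nu$. Then their sum has least eigenvalue at least $\nu/2$, except with probability at most $Ce^{-\nu/(8R)}$.

In each round, $\nu/R\gtrsim M/(KC\ell)\ge L\ell$. Linearity gives $r\le M$, so we can take a union bound over rows, rounds and groups. With probability $1-O(M^{-10})$, all groups are regular and every row satisfies
$$\lambda_{\min}\Big(\frac1{M'}\sum_jQ^j\Big)\gtrsim1.\tag{17}$$

*The maximizer.* Work on this event. Let $(\hat u,\hat a)$ maximize (1), and put $\Delta=\hat a-a$. Optimality in $u_j$ gives $\hat u_j\le I^j/T\lesssim n$. Optimality under a common rescaling of $(\hat u,\hat a)$ gives
$$\sum_j\int(\hat u_j+\hat a\cdot h^j)\,dt=\sum_jI^j.$$
Since all $h_d^j\asymp n$, this implies $\sum_d\hat a_d\lesssim1$. All intensities on the segment from $(u^\circ,a)$ to $(\hat u,\hat a)$ are therefore $O(n)$.

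At $(u^\circ,a)$ the gradient in $u$ vanishes, and the gradient in $a$ is $M'\bar S$. Taylor's formula, the inequality $F(\hat u,\hat a)\ge F(u^\circ,a)$ and (17) give
$$\|\Delta\|^2\lesssim\bar S\cdot\Delta=(\bar S+\bar b)\cdot\Delta-\bar b\cdot\hat a+\bar b\cdot a\le\|\bar S+\bar b\|\,\|\Delta\|+\bar b\cdot a.$$
The last step uses $\hat a\ge0$. It follows that
$$\|\Delta\|^2\lesssim\|\bar S+\bar b\|^2+\sum_da_{cd}\Psi_{dc}.$$
Sum over $c$ and apply (16). The exceptional event adds only $O(M^{-10})$ to the truncated risk. ∎

### 6.7 Proof of Theorem 3.6

Consistency for acyclic networks follows from Corollary 3.5(a).

If the network has a cycle, choose $c,d$ with $a_{cd}\Psi_{dc}>0$. Every convolution power of $g$ is positive on $(0,1)$, so $b_d>0$ in row $c$. For large $q$ the hypotheses of Theorem 3.4 hold. By (16), $\bar S_d$ stays below a negative constant with probability tending to one.

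Suppose that $\Delta\to0$ in probability. With probability tending to one, all groups are regular, $\hat a_d>0$, and $|\Delta\cdot h^j|\le\varepsilon n$ for all $j$. The argument giving (9) then applies at every point between $a$ and $\hat a$. At each such point the maximizing $u_j$ are positive and the fitted intensities are $\asymp n$.

Hence the profile $\Phi(a')=\max_uF(u,a')/M'$ is smooth along this segment. Its negative Hessian lies between zero and a constant times $\bar Q=M'^{-1}\sum_jQ^j$. By (3) and (10), $\operatorname{tr}\bar Q=O_{\mathbb P}(1)$ for fixed $C$. Since $\partial_d\Phi(a)=\bar S_d$ and $\partial_d\Phi(\hat a)=0$,
$$|\bar S_d|\lesssim\|\Delta\|\operatorname{tr}\bar Q\to0$$
in probability. This contradicts the previous bound on $\bar S_d$. ∎
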